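# A Short Proof of the Characterization of the Brier Betting Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lambert et al. (2015) studied mechanisms that redistribute wagers on a binary event in nonnegative shares summing to one. They proved that such a mechanism, if twice continuously differentiable, is anonymous, proportional, sybilproof, and homogeneous exactly when it is the Brier betting mechanism with its transfers scaled by a constant in $[0,1]$. We give a short elementary proof. It compares the rates of return of different players within one profile of bets, and obtains the payoff formula from the fact that two lines that meet twice coincide. The proof assumes no differentiability or continuity, in either the predictions or the wagers.

**Keywords:** wagering mechanism, Brier score, sybilproofness, belief elicitation

**JEL classification:** D47, D82

## 1 Introduction

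Suppose that several people disagree about the probability of an event. Each announces a prediction and puts money into a pot, which is divided among them once the outcome is known. Lambert et al. (2015) ask that the division be:

- **Anonymous:** names play no role.
- **Proportional:** in expectation, a more accurate prediction helps the player who makes it and hurts the others.
- **Sybilproof:** splitting a bet among several identities has no effect.
- **Homogeneous:** the unit of money is irrelevant.

Their main theorem says that the only smooth rules with these properties are the *Brier betting mechanism* and its scaled-down versions. Their proof first characterizes the Brier score through its derivative. It then uses mixed partial derivatives to separate each share into functions of single predictions, and solves the case of equal wagers. Finally it passes to commensurable wagers and, by continuity, to arbitrary ones.

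We prove the theorem directly, for arbitrary wagers and without smoothness. Fix the bets, and plot each player's expected return per dollar against the true probability of the event. Each plot is a line. The axioms force the lines of any two players to meet at the midpoint of their predictions. The players' expected squared errors are also lines, and they meet at the same midpoints. This determines the returns from the squared errors, up to a common factor and a common added line, and budget balance determines the added line. It remains only to check that the factor does not depend on the bets.

Section 2 reviews earlier work, and Section 3 gives the model and the axioms. Section 4 proves the theorem. Section 5 discusses the scope of the argument, and Section 6 concludes.

## 2 Background and Related Work

The quadratic score is due to Brier (1950). Savage (1971) and Selten (1998) single it out by symmetry conditions. Kilgour and Gerchak (2004) make scoring rules self-financing by paying each forecaster relative to the others.

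Lambert et al. (2008) add wagers and characterize the resulting weighted-score mechanisms. The theorem proved here is Theorem 1 of the journal version of that work (Lambert et al., 2015). The mechanisms have since been applied to privacy (Cummings et al., 2016), forecasting competitions (Witkowski et al., 2023), and the aggregation of predictions made by language models (Luo et al., 2026). We know of no proof of the theorem other than that of its authors.

Our two preliminary lemmas rest on existing ideas. Lemma 1 is the standard argument, by way of Cauchy's functional equation, that a division rule immune to merging and splitting divides in proportion to claims (O'Neill, 1982; Chun, 1988; Ju et al., 2007). Lambert et al. (2015) likewise use sybilproofness to cut wagers into equal pieces. The indifference in Lemma 2 appears, for a single scoring rule, as their Equation (5), which they go on to differentiate.

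What is new here is to combine these two facts into a comparison *between players*. The comparison then reduces to a form of a classical fact of affine geometry: a dilatation is determined by the images of two points (Artin, 1957, Chapter II). Everything we use is proved below.

## 3 Brier Betting Mechanism

Let $X\in\{0,1\}$ be the outcome, and write $\mathsf E_t$ for expectation when $X=1$ has probability $t\in[0,1]$. A *bet* $(p_i,w_i)$ consists of a prediction $p_i\in[0,1]$ and a wager $w_i\ge0$. A *profile* is a finite list of bets, one per player, with total wager $W=\sum_i w_i>0$. A *wagering mechanism* assigns to every profile and outcome $x$ nonnegative shares $\pi_i$ that sum to one. Player $i$ is paid $W\pi_i$.

The axioms of Lambert et al. (2015), with their numbering, are as follows.

(1) Permuting the bets permutes the shares in the same way.

(2) For every $t$, if player $i$ alone moves her prediction strictly closer to $t$, then $\mathsf E_t[\pi_i]$ does not decrease.

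(3) For every $t$, if a player $j\ne i$ alone moves her prediction strictly closer to $t$, then $\mathsf E_t[\pi_i]$ does not increase.

(4) Merging bets that have the same prediction into one bet, with that prediction and the sum of their wagers, leaves the share of every other player unchanged.

(5) Multiplying all wagers by the same positive number leaves the shares unchanged.

The inequalities in (2) and (3) are weak because the theorem admits the rule that refunds every wager. Axiom (4) compares profiles with different numbers of players, as it does in the original proof. Since shares sum to one, (4) also implies that the merged bet receives the sum of the shares of its parts.

The mechanisms to be characterized are

$$
\pi_i=\frac{w_i}{W}+\kappa\,\frac{w_i}{W}\sum_{j\ne i}\frac{w_j}{W}\Big((p_j-x)^2-(p_i-x)^2\Big). \tag{3.1}
$$

The Brier betting mechanism is the case $\kappa=1$. The expected squared error of player $i$ is

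$$
L_i(t)=\mathsf E_t\big[(p_i-X)^2\big]=(p_i-t)^2+t(1-t). \tag{3.2}
$$

Like the expectation of any function of $X$, it is affine in $t$.

## 4 Axiomatic Characterization

**Theorem 1.** *A wagering mechanism satisfies (1)–(5) if and only if it is given by Equation (3.1) for some constant $\kappa\in[0,1]$.*

This is the theorem of Lambert et al. (2015) with the differentiability hypothesis removed. We first record two consequences of the axioms. We then derive (3.1) one profile at a time, and show that all profiles give the same $\kappa$.

In Sections 4.1–4.3 the mechanism is assumed to satisfy (1)–(5). By (1) we ignore the order of the bets, and by (5) we take $W=1$.

### 4.1 Two Consequences of the Axioms

**Lemma 1.** *Fix a profile, an outcome, and a prediction $q$ made in the profile. There is a number $\rho$ such that $\pi_i=\rho w_i$ for every player $i$ with $p_i=q$.*

**Proof of Lemma 1:** Let $m$ be the total wager on $q$, and keep the bets on other predictions fixed. For $u\in[0,m]$, replace the bets on $q$ by $(q,u)$ and $(q,m-u)$, and let $f(u)$ be the share of the first. Whenever $m$ is divided among two or more bets on $q$, a bet of size $u$ receives $f(u)$, because (4) lets us merge the rest.

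Divide $m$ into $u$, $v$, and $m-u-v$, and merge the first two bets. This gives

$$
f(u+v)=f(u)+f(v)\qquad(u,v\ge0,\ u+v\le m).
$$

In particular $f(0)=0$, so an undivided bet $(q,m)$ receives $f(m)+f(0)=f(m)$. Thus $\pi_i=f(w_i)$ whenever $p_i=q$.

If $m=0$ we are done. Otherwise additivity gives $f(u)=uf(m)/m$ when $u/m$ is rational. Being additive and nonnegative, $f$ is nondecreasing, so the same formula holds for all $u\in[0,m]$. □

**Lemma 2.** *If one player changes her prediction from $a$ to $b$, then every player's expected share at $t=(a+b)/2$ is unchanged.*

**Proof of Lemma 2:** We may assume $a\ne b$, so the midpoint lies in $(0,1)$. For $t$ on one side of the midpoint, $a$ is strictly closer to $t$, and on the other side $b$ is. By (2) or (3), the change in any given expected share is therefore nonnegative on one side and nonpositive on the other. This change is affine in $t$, so it vanishes at the midpoint. □

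### 4.2 The Formula at a Single Profile

Call a player *active* if her wager is positive. Call a profile *contested* if two active players make different predictions. By Lemma 1, inactive players receive nothing, as (3.1) requires. For an active player $i$, the expected return per dollar is the affine function

$$
R_i(t)=\mathsf E_t[\pi_i]/w_i .
$$

**Proposition 1.** *For each contested profile there is a real number $\kappa$ such that (3.1) holds at that profile, for all players and both outcomes.*

**Proof of Proposition 1:** Any two active players $i$ and $k$ satisfy

$$
R_i(t)=R_k(t)\quad\text{and}\quad L_i(t)=L_k(t)\qquad\text{at } t=\frac{p_i+p_k}{2}. \tag{4.1}
$$

The second equality follows from (3.2). For the first, let $i$ change her prediction to $p_k$. Neither return at this $t$ changes, by Lemma 2, and afterwards the two returns are equal, by Lemma 1.

Say players 1 and 2 are active and $p_1\ne p_2$. The affine functions $R_1-R_2$ and $L_2-L_1$ have a common zero, and the latter is not identically zero. Hence $R_1-R_2=\kappa(L_2-L_1)$ for some $\kappa$. Put

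$$
A=R_1+\kappa L_1=R_2+\kappa L_2 .
$$

For any active $i$, (4.1) shows that $R_i+\kappa L_i$ agrees with $A$ at the two distinct points $(p_i+p_1)/2$ and $(p_i+p_2)/2$. Both functions are affine, so $R_i+\kappa L_i=A$.

Average this identity over the active players, using their wagers as weights. Their shares sum to one, so $A=1+\kappa\sum_j w_jL_j$. Therefore

$$
R_i=1+\kappa\sum_{j}w_j\,(L_j-L_i).
$$

Evaluating at $t=x\in\{0,1\}$ and multiplying by $w_i$ gives (3.1). □

### 4.3 Invariance of the Constant

By (3.1) and (3.2), active players $i$ and $k$ in a contested profile satisfy

$$
R_i(t)-R_k(t)=\kappa\,\big((p_k-t)^2-(p_i-t)^2\big). \tag{4.2}
$$

In particular, each contested profile determines its $\kappa$ uniquely.

**Proposition 2.** *All contested profiles have the same $\kappa$.*

**Proof of Proposition 2:** The following two operations keep a profile contested and preserve $\kappa$.

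(a) *Splitting a bet, or merging bets with the same prediction.* The total wager on each prediction is unchanged, and by (4) so is the total share. By Lemma 1 the returns in (4.2) are unchanged.

(b) *Changing one prediction from $a$ to $b$, provided that there are active players $i$ and $k$ with $p_i\in\{a,b\}$ and $p_k\notin\{a,b\}$.* Take $t=(a+b)/2$ in (4.2). The left side is unchanged by Lemma 2. The factor multiplying $\kappa$ is unchanged and nonzero, because the points at distance $|a-b|/2$ from $t$ are exactly $a$ and $b$.

Given two contested profiles, choose distinct predictions $y$ and $z$ that occur in neither. Choose $\varepsilon>0$ smaller than every positive wager in both. Starting from either profile, split a bet of size $\varepsilon$ off an active bet and change its prediction to $y$. This change is allowed by (b) because the profile is contested.

Now change all the other predictions to $z$, one at a time, taking the active players first. Each change is allowed by (b): for $k$ take the player who predicts $y$, and for $i$ take the mover if she is active, or otherwise an active player already at $z$. Finally, merge the bets on $z$. Both profiles have become $((y,\varepsilon),(z,1-\varepsilon))$, so they have the same $\kappa$. □

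### 4.4 Return to the Main Theorem

**Proof of Theorem 1:** Suppose (3.1) holds with $\kappa\in[0,1]$. The terms for $(i,j)$ and $(j,i)$ cancel, so the shares sum to one. Squared errors lie in $[0,1]$, so $\pi_i\ge(1-\kappa)w_i/W\ge0$. Axioms (1) and (5) are immediate. Axiom (4) holds because merging other players' bets only combines like terms in the sum. By (3.2), taking $\mathsf E_t$ in (3.1) replaces $x$ by $t$, which gives (2) and (3).

Conversely, suppose (1)–(5) hold, and again take $W=1$. By Propositions 1 and 2, a single $\kappa$ makes (3.1) true at every contested profile. At any other profile the active players agree, so Lemma 1 gives $\pi_i=w_i$ for all $i$. This too is (3.1).

To bound $\kappa$, take the profile $((1,u),(0,1-u))$ with $0<u<1$, and the outcome $x=0$. Player 1 receives $u\,(1-\kappa(1-u))$. This is nonnegative for all such $u$, so $\kappa\le1$. Had she predicted $0$ she would have received $u$, so (2) with $t=0$ gives $\kappa\ge0$. □

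## 5 Discussion

### 5.1 Comparison with the Original Proof

Lambert et al. (2015) determine how one player's share varies as a function of all the predictions. That requires a characterization of the Brier score (their Proposition 1), additive separability (their Lemmas 1 and 2, the second proved in an appendix), and a classification of equal-wager rules (their Proposition 2). A limit over growing populations then reaches general wagers.

The proof above neither uses nor reproves these intermediate results. Within one profile the unknowns are finitely many lines, and (4.1) says where they meet. The only approximation of wagers by rationals is the monotonicity step in Lemma 1. That step relies on the nonnegativity of shares, so irrational and zero wagers need no continuity assumption.

### 5.2 Scope of the Argument

Homogeneity was used only to set $W=1$, and no later step changes the total wager. Under (1)–(4) alone, the proof applies to each $W$ separately and gives (3.1) with $\kappa=\kappa(W)\in[0,1]$. Lambert et al. (2015) note this extension for smooth mechanisms.

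Their discussion section also states a variant, their Theorem 2, in which (2) and (3) are weakened and other proper scoring rules appear. Lemma 2 need not hold under those weaker axioms, and we make no claim about that variant.

## 6 Conclusion

Under the axioms, equal predictions earn equal returns per dollar, and a change of prediction affects no expected share when the true probability is the midpoint of the old and new predictions. These two facts fix where the players' return lines meet, and the Brier formula follows. The smoothness of the mechanism is thus a consequence of the axioms and need not be assumed.
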